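# Hawkes Networks without Timestamps: The Count Matrix Determines the Baseline and the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Community Hawkes Independent Pairs (CHIP) model for continuous-time networks, the matrix of total event counts is used to estimate communities, baseline rates and branching ratios, and timestamps are used to estimate how excitation decays. We ask what is lost when the timestamps are discarded. We show that the distribution of *one count over one time window* determines both a time-varying baseline and the entire excitation kernel, provided that both are analytic and positive at zero and the kernel has nonpositive initial slope. The conclusion fails for baselines that are merely bounded. As a consequence, the communities and all of the temporal dynamics can be consistently estimated from the count matrix alone. For the exponential kernel we also find the statistical cost: the minimax squared error for the decay rate from $n_{ab}$ counts over a long duration $T$ is of order $\min\{1,T^3/n_{ab}\}$.

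## 1 Introduction

Messages, transactions and many other interactions are recorded as relational events $(i,j,t)$, each with a sender, a receiver and a timestamp. Such data are often reduced to a *count matrix* $N$, where $N_{ij}$ is the number of events from $i$ to $j$ up to time $T$. This static weighted network records neither when the events occurred nor in what order.

Arastuie, Paul and Xu [1] proposed the CHIP model, in which node pairs follow independent Hawkes processes with parameters shared within each pair of communities. Their estimation procedure obtains the communities, the baseline rates $\mu$ and the ratios $m=\alpha/\beta$ from $N$. It returns to the timestamps only to separate the jump size $\alpha$ from the decay rate $\beta$. This raises the question of *which features of the dynamics actually require timestamps*. For a Poisson process, a count reveals only the integral of the intensity, so one might expect the count of a Hawkes process to reveal little more than the integrals of its baseline and kernel.

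We show that it reveals much more. Our main contributions are as follows. (1) We prove that the law of a single count determines an analytic baseline and an analytic kernel, and that a regularity assumption is necessary. (2) We give consistent estimators of the communities, baselines and kernels that use only $N$, for a growing number of nodes and a fixed duration. (3) In the original CHIP model, we determine the minimax rate for estimating $\beta$ from $N$, which becomes worse as the duration grows. To the best of our knowledge, this is the first nonparametric identifiability result for a Hawkes process observed through its total count.

## 2 Background

### 2.1 Hawkes Processes

A Hawkes process with baseline $\mu(\cdot)\ge0$ and kernel $\gamma(\cdot)\ge0$ has conditional intensity $\mu(t)+\sum_{t_i<t}\gamma(t-t_i)$. As in [1], it starts at time $0$ with no past events. We write $\theta=(\mu,\gamma)$, let $N_T$ be the number of events in $[0,T]$, and denote the law of $N_T$ by $P_\theta$.

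We use the cluster representation [2]. Immigrants arrive at rate $\mu(t)$, and every event has children at rate $\gamma(s)$ at age $s$. Let $Z(t)$ be the size of a cluster at time $t$ after its immigrant arrives, counting the immigrant, and let $u(z,t)=\mathbb E z^{Z(t)}$. Then

$$u(z,t)=z\exp\Big\{\int_0^t\gamma(t-s)\,(u(z,s)-1)\,ds\Big\},\tag{1}$$

$$K(z):=\log\mathbb E z^{N_T}=\int_0^T\mu(T-t)\,(u(z,t)-1)\,dt.\tag{2}$$

For a constant kernel $\gamma\equiv\alpha$, the cluster is a Yule process, and

$$u(z,t)=\frac{z(1-q(t))}{1-q(t)z},\qquad q(t)=1-e^{-\alpha t}.\tag{3}$$

### 2.2 Related Work

One line of work fits a Hawkes process to a *sequence* of counts in consecutive bins. Kirchner [3] estimates the kernel nonparametrically through an approximation that requires small bins. For bins of fixed width, parametric methods include Whittle estimation [4], where identifiability is an assumption, and Monte Carlo or quasi-likelihood methods [5–7]. Zhou and Papadogeorgou [8] prove identifiability of several parametric specifications from aggregated data. These approaches can use variation and dependence across bins. We have only one bin, and we estimate two unknown functions.

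A second line of work uses integrated quantities and does not attempt to recover the shape of the kernel. Achab et al. [9] estimate integrals of kernels from integrated cumulants. The work closest to ours is [1] and its extension to dependent node pairs by Zhao, Soliman, Xu and Paul [10]. Both estimate baseline rates and integrated excitation from moments of the count matrix.

Our proof studies the singularity of the generating function of $N_T$. Expansions in powers and logarithms at a blow-up point are classical for differential equations [11], as is the device of treating $\varepsilon\log\varepsilon$ as a separate variable [12]. Recovering an analytic function one Taylor coefficient at a time from a singular expansion is a strategy from inverse spectral theory [13].

## 3 The CHIP Model with General Baselines and Kernels

Call $\theta=(\mu,\gamma)$ *regular* if $\mu$ and $\gamma$ are nonnegative and real analytic on the closed interval $[0,T]$, with $\mu(0)>0$ and $\gamma(0)>0$. Let $\Theta$ be the set of regular pairs with $\gamma'(0)\le0$. We consider the following generative process for $n$ nodes and $k$ blocks, with $\theta_{ab}\in\Theta$:

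$$c_i\sim\text{Categorical}(\boldsymbol\pi)\ \text{ for all } i,\qquad \mathbf t_{ij}\sim\text{Hawkes process}(\theta_{c_ic_j})\ \text{ for all } i\ne j.$$

The labels are independent, and the processes are independent given the labels. We observe only $N$. Let $n_{ab}$ be the number of node pairs in block pair $(a,b)$.

### 3.1 Relation to Other Models

The CHIP model is the case of constant $\mu_{ab}$ and $\gamma_{ab}(t)=\alpha_{ab}e^{-\beta_{ab}t}$. The class $\Theta$ also contains sums of exponentials, power laws $\alpha(1+\beta t)^{-r}$ and half-Gaussian kernels, as well as polynomial and sinusoidal baselines. We do not assume subcriticality.

### 3.2 Estimation Procedure

Let $\Theta_l$ consist of the pairs in $\Theta$ that extend holomorphically to the complex $(1/l)$-neighborhood of $[0,T]$, are bounded by $l$ there, and satisfy $\mu(0),\gamma(0)\ge1/l$. These sets increase to $\Theta$.

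> **Algorithm 1: Estimation from the count matrix**
>
> **Input:** Count matrix $N$, duration $T$, number of blocks $k$
>
> **Result:** Estimated block assignments and pairs $\hat\theta_{ab}=(\hat\mu_{ab},\hat\gamma_{ab})$
>
> 1. Draw $z$ uniformly from $(0,1)$ and set $A_{ij}=1-z^{N_{ij}}$.
> 2. Run 2-approximate $k$-means on the rows of the best rank-$k$ approximation of $[A,A^{\top}]$.
> 3. For each estimated block pair, compute the empirical distribution $\hat P_{ab}$ of its counts.
> 4. Find the smallest $l$ for which some $\theta\in\Theta_l$ satisfies $\sup_j|P_\theta(j)-\hat P_{ab}(j)|\le n^{-1/2}$, and let $\hat\theta_{ab}$ be such a $\theta$. If there is none, choose $\hat\theta_{ab}$ arbitrarily.

After division by $1-z$, the matrix $A$ interpolates between the unweighted ($z=0$) and weighted ($z\to1$) adjacency matrices compared in [1]. Random reweighting of edge labels was used earlier in [14]. Step 4 is meant to establish consistency, and we make no claim about its running time.

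## 4 Theoretical Analysis

### 4.1 Identifiability from a Single Count

Our main result holds for every fixed $T>0$.

**Theorem 1.** *Let $\theta=(\mu,\gamma)$ and $\tilde\theta=(\tilde\mu,\tilde\gamma)$ be regular. Suppose that $\gamma'(0)\tilde\gamma'(0)\ge0$ or that $\mu'(0)=\tilde\mu'(0)=0$. If $P_\theta=P_{\tilde\theta}$, then $\mu=\tilde\mu$ and $\gamma=\tilde\gamma$.*

Thus $\theta\mapsto P_\theta$ is injective on $\Theta$, and also on the regular pairs with constant baseline. On the set of all regular pairs it is at most two-to-one.

The exponential case shows where the information lies. We prove that $\mathbb Ez^{N_T}$ blows up at a point $z_*>1$ like $(z_*-z)^{-\mu(0)/\gamma(0)}$. In the CHIP model, $P(N_T=0)=e^{-\mu T}$ gives $\mu$, and the blow-up exponent then gives $\alpha$. The mean count, which is strictly decreasing in $\beta$, gives $\beta$.

In general, $K(z_*-\varepsilon)$ has an expansion in powers of both $\varepsilon$ and $\log\varepsilon$. A law on the integers therefore encodes a power series in *two* variables, and we show that this series determines both functions.

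The next result shows that some regularity is necessary.

**Theorem 2.** *Let $\theta=(\mu,\alpha e^{-\beta t})$ with constants $\mu,\alpha,\beta>0$. There are a bounded measurable baseline $\tilde\mu\ge0$ and a constant kernel $\tilde\gamma\equiv\tilde\alpha>0$ such that $P_\theta=P_{(\tilde\mu,\tilde\gamma)}$.*

If arbitrary bounded baselines are allowed, counts cannot distinguish any CHIP model from a model in which excitation never decays. The proofs of Theorems 1 and 2 are in Sections A and B of the supplementary material.

### 4.2 Analysis of Estimated Communities, Baselines and Kernels

Let $r$ be the fraction of misclustered nodes, minimized over permutations of the labels.

**Theorem 3.** *Fix $T$, $k$, probabilities $\pi_a>0$ and pairs $\theta_{ab}\in\Theta$. Suppose that for all $a\ne a'$ there is a $b$ with $\theta_{ab}\ne\theta_{a'b}$ or $\theta_{ba}\ne\theta_{ba'}$. As $n\to\infty$, Algorithm 1 satisfies $r=O_P(1/n)$. After permuting the labels,*

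$$\max_{a,b}\ \sup_{t\in[0,T]}\big(|\hat\mu_{ab}(t)-\mu_{ab}(t)|+|\hat\gamma_{ab}(t)-\gamma_{ab}(t)|\big)\overset{p}{\to}0.$$

The condition on the blocks is necessary even when all timestamps are observed. The theorem applies, for example, to CHIP models with a common $\mu$ in which all $(\alpha_{ab},\beta_{ab})$ lie on one level curve of the mean count. In such models, neither the weighted nor the unweighted adjacency matrix has any block structure in expectation. The proof is in Section C.

### 4.3 Analysis of the Estimated Decay Rate

We now return to the original CHIP model with known communities, and parameterize block pair $(a,b)$ by $(\mu,m,\beta)$.

**Theorem 4.** *Let $\mathcal B\subset(0,\infty)\times(0,1)\times(0,\infty)$ be a compact box with nonempty interior. There is a $T_0$ such that, for all $T\ge T_0$ and $n_{ab}\ge1$,*

$$\inf_{\hat\beta}\ \sup_{(\mu,m,\beta)\in\mathcal B}\mathbb E(\hat\beta-\beta)^2\asymp\min\Big\{1,\frac{T^3}{n_{ab}}\Big\},$$

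*where the infimum is over estimators based on $N$. The constants depend only on $\mathcal B$. The rate is attained by matching the first three sample cumulants.*

With balanced communities, $n_{ab}\asymp(n/k)^2$, so the minimax risk tends to zero if and only if $n/k\gg T^{3/2}$. The two moments used in [1] therefore need only one more to give a rate-optimal estimator of $\beta$. Longer observation hurts because, at fixed $\mu$ and $m$, the decay rate affects the count only through clusters that are cut off at time $T$. The proof is in Section D.

## 5 Conclusion

We showed that the count matrix of a CHIP network determines its communities, baselines and kernels within an analytic class. For exponential kernels, we found how many node pairs are needed to estimate the decay rate without timestamps.

There are several limitations. We do not know whether the condition on initial slopes in Theorem 1 can be removed, or whether analyticity of the kernel is needed when the baseline is constant. Our proof does not cover kernels that vanish at zero or processes started in stationarity. Theorem 3 gives no convergence rate for the estimated functions, and we have not evaluated the estimators empirically.

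## Broader Impact

Removing timestamps is sometimes regarded as a way to conceal temporal behavior. Under the models studied here, group-level temporal patterns remain recoverable in principle. Our results do not concern the recovery of individual event times.

# Supplementary Material

## A Identifiability from a Single Count

We first locate the singularity of $K$ and derive its local form. We then prove a linear independence lemma and use it to compare two models order by order.

Let $\theta$ be regular. Functions are evaluated slightly outside $[0,T]$ by analytic continuation. Define

$$\alpha=\gamma(0),\quad g=\gamma'/\alpha,\quad \Gamma(t)=\int_0^t\gamma,\quad U(z,t)=\int_0^tu(z,s)\,ds,\quad F=e^{-\alpha U}.$$

Since $\int_0^t\gamma(t-s)u(z,s)\,ds=\alpha U(z,t)+\int_0^t\gamma'(t-s)U(z,s)\,ds$, equation (1) is equivalent to

$$\partial_tF(z,t)=-\alpha z\exp\Big\{-\Gamma(t)-\int_0^tg(t-s)\log F(z,s)\,ds\Big\},\qquad F(z,0)=1.\tag{A.1}$$

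We use the standard uniqueness, continuation and continuous dependence properties of Volterra equations with locally Lipschitz nonlinearities [15].

### A.1 The Blow-up Time

**Lemma A.1.** *There is a $z_*\in(1,\infty)$ such that $u(z,T)<\infty$ for $0\le z<z_*$ and $u(z_*,T)=\infty$. There is a function $t_0$, analytic near $z_*$, with $t_0(z_*)=T$ and $t_0'(z_*)<0$, such that:*

*(i) For real $z$ near $z_*$, the solution of (A.1) is positive on $[0,t_0(z))$ and vanishes at $t_0(z)$. Its derivative $\partial_tF$ is negative and jointly continuous up to $t=t_0(z)$.*

*(ii) If $h$ is analytic on $[0,T]$, then $I_h(z,t)=\int_0^{t_0(z)}h(t-s)\log F(z,s)\,ds$ is analytic near $(z_*,T)$.*

**Proof.** For $z>1$, a continuous solution of (1) stays above $1$. It therefore dominates the Picard iterates started from $1$, which count finitely many generations and increase to $u$. Conversely, if $u(z,t)<\infty$, then $u(z,\cdot)$ is bounded on $[0,t]$ by monotonicity and is a continuous solution there. So $u(z,\cdot)$ is finite exactly on the maximal interval of existence. By continuous dependence, $\{z\ge1:u(z,T)<\infty\}$ is an interval $[1,z_*)$ with $z_*>1$.

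Choose $\delta\in(0,T)$ with $\gamma\ge\alpha/2$ on $[0,\delta]$. For $0\le t-t_1\le\delta$, equation (1) gives

$$\partial_tU(z,t)\ge z\exp\{-\Gamma(T)+\tfrac\alpha2(U(z,t)-U(z,t_1))\}.\tag{A.2}$$

With $t_1=0$, this forces blow-up before time $\delta$ for large $z$. Hence $z_*<\infty$.

Let $t_*\le T$ be the blow-up time at $z_*$. Since $u\le z\exp(\|\gamma\|_\infty U)$, we have $U(z_*,t)\to\infty$ as $t\uparrow t_*$. By (A.2), $\partial_tF^{1/2}\le-c<0$ near $t_*$, so $F\ge c^2(t_*-t)^2$ there and $\log F$ is integrable. By (A.1), $\partial_tF(z_*,\cdot)$ extends to a continuous negative function on $[0,t_*]$.

We now use $w=1-F$ as the independent variable. Write $t=\tau(w)=\int_0^wf$. Then (A.1) becomes

$$f(w)=\frac1{\alpha z}\exp\Big\{\Gamma(\tau(w))+\int_0^wg(\tau(w)-\tau(w'))f(w')\log(1-w')\,dw'\Big\}.\tag{A.3}$$

At $z_*$ this has a positive solution in $C[0,1]$. Near that solution, the right side is a holomorphic map of $(f,z)$ into $C([0,1];\mathbb C)$. Its derivative $\mathcal D$ in $f$ satisfies

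$$|\mathcal Dh(w)|\le C\int_0^w(1+|\log(1-w')|)\,|h(w')|\,dw'.$$

Thus $\|\mathcal D^j\|\le(2C)^j/j!$, and $I-\mathcal D$ is invertible. The implicit function theorem gives a solution $f_z$ that is holomorphic in $z$ and positive for real $z$.

Set $t_0(z)=\tau_z(1)$. Reversing the change of variables proves (i). Since $t_0(z)>T$ for $z<z_*$, continuity gives $t_*=t_0(z_*)=T$. Part (ii) follows from

$$I_h(z,t)=\int_0^1h(t-\tau_z(w))f_z(w)\log(1-w)\,dw.$$

It remains to exclude $t_0'(z_*)=0$. In that case $|\partial_z\tau_z(w)|\le C(1-w)$ at $z_*$. Differentiating $\tau_z(1-F(z,t))=t$ gives $\partial_zF=(\partial_z\tau_z/f_z)(1-F)$, so $\partial_z\log F(z_*,t)$ stays bounded as $t\uparrow T$. However, $U$ is a power series in $z$ with nonnegative coefficients and no constant term. Hence $-\partial_z\log F=\alpha\,\partial_zU\ge\alpha U/z_*\to\infty$, a contradiction. ∎

### A.2 The Form of the Singularity

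Put $z=z_*-\varepsilon$ and $x_\varepsilon=t_0(z)-T=x_1\varepsilon+O(\varepsilon^2)$, where $x_1>0$. Define

$$H(x)=\frac{\gamma(-x)}{\alpha}-1,\qquad M(x)=\frac{\mu(-x)}{\mu(0)}-1,\qquad\rho=\frac{\mu(0)}{\alpha}.$$

If $\gamma$ is not constant, we can write uniquely

$$H(x_1x)=c_0\,\psi(x)^p,$$

with an integer $p\ge1$, a constant $c_0\ne0$ and an analytic function $\psi(x)=x+O(x^2)$. If $\gamma$ is constant, take $p=1$, $c_0=0$ and $\psi(x)=x$. For $s,r\in[0,1]$, let

$$\xi(\varepsilon)=\psi(x_\varepsilon/x_1),\qquad X(\varepsilon,s)=x_1\psi^{-1}(s\xi(\varepsilon)),\qquad c(\varepsilon)=c_0(\xi(\varepsilon)/\varepsilon)^p,$$

$$Q(\varepsilon,s,r)=H(X(\varepsilon,s)-X(\varepsilon,r)),\qquad V(\varepsilon,r)=M'(x_\varepsilon-X(\varepsilon,r))\,\partial_rX(\varepsilon,r).$$

The coordinate $X(\varepsilon,s)$ runs from $0$ to $x_\varepsilon$ and is chosen so that $H(X(\varepsilon,s))=\varepsilon^pc(\varepsilon)s^p$. Both $Q$ and $V$ are convergent power series in $\varepsilon$ with polynomial coefficients, and both vanish at $\varepsilon=0$. Set $v(\varepsilon)=\int_0^1V(\varepsilon,r)\,dr=M(x_\varepsilon)$.

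**Lemma A.2.** *There are analytic functions $S(\varepsilon)$ and $P(\varepsilon,s)$, with $P(0,s)=P(\varepsilon,0)=0$, for which the following holds. For $(\varepsilon,L)$ near $0\in\mathbb C^2$, the equation*

$$y'(s)=\exp\Big\{P(\varepsilon,s)-Lc(\varepsilon)s^p+\int_0^s\partial_rQ(\varepsilon,s,r)\log y(r)\,dr\Big\},\qquad y(0)=0,\tag{A.4}$$

*has a unique solution on $[0,1]$ with $y'$ uniformly close to $1$, and it is holomorphic in $(\varepsilon,L)$. Let*

$$J(\varepsilon,L)=\log y(1)+\int_0^1V(\varepsilon,r)\log y(r)\,dr.$$

*Then, for small $\varepsilon>0$ and $L=\varepsilon^p\log\varepsilon$,*

$$K(z_*-\varepsilon)=-\rho\{(1+v(\varepsilon))\log\varepsilon+S(\varepsilon)+J(\varepsilon,L)\},\tag{A.5}$$

$$y'(1)/y(1)=\alpha\,u(z_*-\varepsilon,T)\,\partial_sX(\varepsilon,1).\tag{A.6}$$

**Proof.** Let $Y(x)=F(z,t_0(z)-x)$. Writing $\int_0^t=\int_0^{t_0}-\int_t^{t_0}$ in (A.1) gives

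$$Y'(x)=R(\varepsilon,x)\exp\Big\{-\int_0^xH'(x-x')\log Y(x')\,dx'\Big\},$$

where $R(\varepsilon,x)=\alpha z\exp\{-\Gamma(t_0-x)-I_g(z,t_0-x)\}$ is positive and analytic by Lemma A.1. Define

$$B(\varepsilon)=\frac{R(\varepsilon,0)\,\partial_sX(\varepsilon,0)}{\varepsilon},\qquad y(s)=\frac{Y(X(\varepsilon,s))}{\varepsilon B(\varepsilon)}.$$

The function $B$ is positive and analytic at $0$. Substitute $x'=X(\varepsilon,r)$ and use $\int_0^s\partial_rQ\,dr=-\varepsilon^pc(\varepsilon)s^p$. This shows that $y$ solves (A.4) with $L=\varepsilon^p\log\varepsilon$ and

$$P(\varepsilon,s)=\log\frac{R(\varepsilon,X(\varepsilon,s))\,\partial_sX(\varepsilon,s)}{\varepsilon B(\varepsilon)}-\varepsilon^pc(\varepsilon)s^p\log B(\varepsilon).$$

This $P$ has the stated properties. By Lemma A.1(i), $y'\to1$ uniformly as $\varepsilon\downarrow0$.

Now regard $L$ as a free variable. Since $\log y(r)=\log r+\log\int_0^1y'(rw)\,dw$, the right side of (A.4) is holomorphic in $(y',\varepsilon,L)\in C[0,1]\times\mathbb C^2$ near $(1,0,0)$. Its derivative in $y'$ vanishes at that point. The implicit function theorem gives the unique holomorphic solution, which must agree with the $y$ above when $L=\varepsilon^p\log\varepsilon$. Logarithmic differentiation of that $y$ gives (A.6).

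Finally, integrating (2) by parts and splitting the integral in the same way gives

$$K(z)=-\int_0^T\mu-\frac{I_{\mu'}(z,T)}{\alpha}-\rho\Big\{\log Y(x_\varepsilon)+\int_0^{x_\varepsilon}M'(x_\varepsilon-x)\log Y(x)\,dx\Big\}.$$

Substituting $\log Y=\log\varepsilon+\log B+\log y$ yields (A.5). ∎

At $\varepsilon=0$, with $\kappa=c_0L$, the solution of (A.4) is

$$y_0(s)=s\,\varphi(\kappa s^p),\qquad\text{where }\ \varphi(\kappa)=\int_0^1e^{-\kappa s^p}ds.$$

We write $\ell=\log\varphi$ near $\kappa=0$.

### A.3 A Linear Independence Lemma

For integers $p,i\ge1$, define

$$G_i(s,r)=(s-r)^{p-1}\{(s-r)^{i+1}-s^{i+1}+r^{i+1}\}.$$

This polynomial is homogeneous of degree $p+i$. It equals $(s-r)^p$ times a polynomial whose value at $(1,1)$ is $-(i+1)$.

**Lemma A.3.** *Let $f$ be continuous on $[0,1]$, let $h$ be a polynomial, and let $b,d_1,d_2$ be constants. Put*

$$W(\kappa,r)=\varphi(\kappa)h(r)+b\int_r^1e^{-\kappa s^p}\partial_rG_i(s,r)\,ds.$$

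*Suppose that, for all $\kappa$ near $0$,*

$$\int_0^1e^{-\kappa s^p}\{f(s)+\kappa(d_1-d_2s^p)\}\,ds+\int_0^1W(\kappa,r)\,\ell(\kappa r^p)\,dr=0.\tag{A.7}$$

*Then $f=h=0$ and $b=d_1=d_2=0$.*

**Proof.** The function $\varphi$ is entire of exponential type. As $\kappa\to+\infty$, it equals $C_p\kappa^{-1/p}$, with $C_p>0$, up to an exponentially small error. A zero-free entire function of exponential type has the form $e^{a_0+a_1\kappa}$, so $\varphi$ has a zero. Let $\kappa_0$ be a zero of least modulus and $n_0$ its multiplicity. Then (A.7) holds for $|\kappa|<|\kappa_0|$.

Take $\kappa=\kappa_0w^{-p}$ with $w>1$. The difference $\ell(\kappa r^p)-n_0\log(w-r)$ extends holomorphically to a neighborhood of $w=1$, uniformly in $r\in[0,1]$. The first integral in (A.7) is entire in $\kappa$. Hence

$$\Psi(w)=\int_0^1W(\kappa_0w^{-p},r)\log(w-r)\,dr$$

extends holomorphically across $w=1$. With $\Omega(w,r)=\int_w^rW(\kappa_0w^{-p},r')\,dr'$, integration by parts gives

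$$\Psi(w)=\Omega(w,1)\log(w-1)-\Omega(w,0)\log w+\int_0^1\frac{\Omega(w,r)}{w-r}\,dr.$$

The last two terms are holomorphic near $1$, because $\Omega(w,w)=0$. Since $\log(w-1)$ is not meromorphic at $1$, the function $\Omega(w,1)$ vanishes identically. Interchanging the integrals in its definition, we obtain

$$\varphi(\kappa)\int_w^1h(r)\,dr=b\int_w^1e^{-\kappa s^p}G_i(s,w)\,ds,\qquad\kappa=\kappa_0w^{-p},\tag{A.8}$$

for all complex $w\ne0$.

Choose $\zeta$ with $\zeta^p=\kappa_0$, and let $w=\zeta\delta$ with $\delta\downarrow0$, so that $\kappa=\delta^{-p}$. By homogeneity, the right side of (A.8) is

$$b\,\delta^{p+i+1}\int_\zeta^{1/\delta}e^{-x^p}G_i(x,\zeta)\,dx.$$

Up to exponentially small errors, this is a constant times $\delta^{p+i+1}$, and $\varphi(\kappa)$ is $C_p\delta$. The polynomial $\int_w^1h$ is therefore a constant multiple of $w^{p+i}$. It vanishes at $w=1$, so $h=0$.

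As $w\to1$, the integral on the right of (A.8) is asymptotic to $-\frac{i+1}{p+1}e^{-\kappa_0}(1-w)^{p+1}$. Hence $b=0$.

Only the first integral in (A.7) remains, and it vanishes for all $\kappa$. As $\kappa\to+\infty$, it equals $d_1C_p\kappa^{1-1/p}+O(\kappa^{-1/p})$, so $d_1=0$. As $\kappa\to-\infty$, it equals $e^{|\kappa|}(d_2/p+o(1))$, so $d_2=0$. Finally, $\int_0^1f(s)s^{pj}ds=0$ for all $j\ge0$, so $f=0$ by the Stone–Weierstrass theorem. ∎

### A.4 Proof of Theorem 1

A tilde marks objects belonging to $\tilde\theta$, and $\Delta$ denotes a difference between the two models.

**Step 1: the leading constants agree.** By Lemma A.1 and (A.5), $z_*$ is the radius of convergence of $K$, and $K(z_*-\varepsilon)\sim-\rho\log\varepsilon$. So the law determines $z_*$ and $\rho$. Expanding (A.5) gives an asymptotic series in the functions $\varepsilon^j(\log\varepsilon)^l$, with finitely many $l$ for each $j$. Its coefficients are also determined by the law.

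Terms with $l\ge2$ come only from $J$. If $\gamma$ is constant, $J$ does not depend on $L$, so there are no such terms. Otherwise $J(0,L)=\ell(c_0L)$, where

$$\ell(\kappa)=-\frac{\kappa}{p+1}+\frac{p^2\kappa^2}{2(p+1)^2(2p+1)}-\frac{p^3(p-1)\kappa^3}{3(p+1)^3(2p+1)(3p+1)}+O(\kappa^4).$$

The first term with $l=2$ then occurs at $j=2p$. Thus the law determines whether $\gamma$ is constant.

If both kernels are constant, then $z_*=(1-e^{-\alpha T})^{-1}$ gives $\alpha=\tilde\alpha$. By (2) and (3), $\int_0^T\Delta\mu(T-t)(1-q(t))q(t)^j\,dt=0$ for all $j\ge0$. Hence $\Delta\mu=0$, and we are done.

Assume that neither kernel is constant. The first term with $l=2$ determines $p$ and $c_0^2$. The sign of $c_0$ is determined in each case:

- If $p\ge2$, it is given by the coefficient of $\varepsilon^{3p}(\log\varepsilon)^3$.
- If $p=1$ and $\gamma'(0)\tilde\gamma'(0)\ge0$, the signs agree because $c_0=-x_1\gamma'(0)/\alpha$.
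- If $p=1$ and $\mu'(0)=\tilde\mu'(0)=0$, then $v=O(\varepsilon^2)$, and the coefficient of $\varepsilon\log\varepsilon$ in $K$ is $\rho c_0/2$.

So $p=\tilde p$ and $c_0=\tilde c_0$. The substitution $L=\varepsilon^p\log\varepsilon$ sends distinct monomials in $(\varepsilon,L)$ to distinct monomials in $(\varepsilon,\log\varepsilon)$. Therefore

$$\varepsilon^{-p}\Delta v(\varepsilon)\,L+\Delta S(\varepsilon)+\Delta J(\varepsilon,L)=0\tag{A.9}$$

holds with $\varepsilon$ and $L$ as independent variables.

**Step 2: all orders agree.** We prove by induction that $\Delta P$, $\Delta V$, $\Delta c$ and $\Delta Q$ are $O(\varepsilon^j)$ for every $j\ge1$. This holds for $j=1$. Assume it for $j$. Let $P_j,V_j,c_j,S_j,v_j$ be the coefficients of $\varepsilon^j$ in $\Delta P,\Delta V,\Delta c,\Delta S,\varepsilon^{-p}\Delta v$.

We first find the coefficient of $\varepsilon^j$ in $\Delta Q$, using

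$$Q=c_0\big\{\psi\big(\psi^{-1}(s\xi)-\psi^{-1}(r\xi)\big)\big\}^p.$$

Since $\Delta c=O(\varepsilon^j)$, we have $\Delta\xi=O(\varepsilon^{j+1})$, which changes $Q$ by $O(\varepsilon^{p+j})$. If $\psi=\tilde\psi$, the coefficient is zero. Otherwise $\Delta\psi=\delta x^{i+1}+O(x^{i+2})$ for some $\delta\ne0$ and $i\ge1$, and

$$\Delta Q=pc_0\delta\,\varepsilon^{p+i}G_i(s,r)+O(\varepsilon^{p+i+1})+O(\varepsilon^{p+j}).\tag{A.10}$$

The induction hypothesis forces $p+i\ge j$. In every case, the coefficient of $\varepsilon^j$ in $\Delta Q$ has the form $bG_i$, possibly with $b=0$.

Fix a small $L$ and subtract the logarithms of the two equations (A.4). The term $\int_0^s\partial_r\tilde Q\,\Delta\log y\,dr$ is $O(|\varepsilon|\,\|\Delta y'\|_\infty)$. It follows that $\Delta y'=O(\varepsilon^j)$ and that

$$\Delta y'(s)=\varepsilon^je^{-\kappa s^p}\Big\{P_j(s)-Lc_js^p+b\int_0^s\partial_rG_i(s,r)\log y_0(r)\,dr\Big\}+O(\varepsilon^{j+1}).$$

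Since $V=O(\varepsilon)$, we also have

$$\Delta J=\frac{\Delta y(1)}{\varphi(\kappa)}+\varepsilon^j\int_0^1V_j(r)\log y_0(r)\,dr+O(\varepsilon^{j+1}).$$

Take the coefficient of $\varepsilon^j$ in (A.9), multiply by $\varphi(\kappa)$, and substitute $\log y_0(r)=\log r+\ell(\kappa r^p)$. The result is (A.7), with $h=V_j$, $d_1=v_j/c_0$, $d_2=c_j/c_0$ and

$$f(s)=S_j+P_j(s)+b\int_0^s\partial_rG_i(s,r)\log r\,dr+\int_0^1V_j(r)\log r\,dr.$$

Lemma A.3 gives $V_j=0$, $b=0$, $c_j=0$ and $P_j\equiv-S_j$. Since $P_j(0)=0$, also $P_j=0$. This completes the induction.

The two models therefore have the same $P$, $V$, $c$ and $Q$, and hence the same $\xi$, $v$ and $y$. By (A.10), they also have the same $\psi$.

**Step 3: the time scales agree.** Let $\lambda=\tilde x_1/x_1$. By symmetry, assume $\lambda\le1$. Then $\tilde X=\lambda X$, and (A.6) gives

$$\alpha\,u(z,T)=\lambda\tilde\alpha\,\tilde u(z,T)$$

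for $z$ slightly below $z_*$, hence for all $|z|<z_*$. Setting $z=1$ gives $\alpha=\lambda\tilde\alpha$. Since $u(z,T)=ze^{-\Gamma(T)}+O(z^2)$, it follows that $\Gamma(T)=\tilde\Gamma(T)$.

Equality of $c_0$, $p$ and $\psi$ gives $H(x)=\tilde H(\lambda x)$. So $\gamma(t)=\lambda\tilde\gamma(\lambda t)$ near $0$, and on all of $[0,T]$ by analyticity. Therefore

$$\tilde\Gamma(\lambda T)=\Gamma(T)=\tilde\Gamma(T).$$

The function $\tilde\Gamma$ is strictly increasing, because $\tilde\gamma$ is nonnegative, analytic and nonzero. Hence $\lambda=1$ and $\gamma=\tilde\gamma$.

Finally, $x_\varepsilon=\tilde x_\varepsilon$ and $v=\tilde v$ give $M=\tilde M$, while $\mu(0)=\rho\alpha=\tilde\mu(0)$. By analyticity, $\mu=\tilde\mu$. ∎

## B Proof of Theorem 2

For the exponential kernel, (1) is equivalent to $u=ze^y$, where

$$y'=\alpha(ze^y-1)-\beta y,\qquad y(0)=0.$$

We claim that the solution exists on $[0,T]$ for every $z\in\mathbb C\setminus[z_*,\infty)$. For $0\le z<z_*$, this follows from Lemma A.1. For $z<0$, we have $y\le0$, so $u$ is bounded.

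Let $\vartheta=\arg z\in(0,\pi)$ and $\omega=\vartheta+\operatorname{Im}y$. Then

$$\omega'=\alpha|u|\sin\omega-\beta(\omega-\vartheta).$$

The right side is positive at $\omega=\vartheta$ and negative at $\omega=\pi$, so $\omega$ stays in $[\vartheta,\pi)$. Thus $\operatorname{Im}u>0$, and integration gives

$$\alpha\int_0^t\operatorname{Im}u\,ds=\omega(t)-\vartheta+\beta\int_0^t(\omega-\vartheta)\,ds\le\pi(1+\beta T).\tag{B.1}$$

Also $\operatorname{Re}u\le|\cot\vartheta|\operatorname{Im}u$. Hence $\operatorname{Re}y(t)=\alpha\int_0^te^{-\beta(t-s)}(\operatorname{Re}u-1)\,ds$ is bounded above. So $u$ is bounded, and the solution cannot blow up. Conjugation handles the lower half-plane, proving the claim.

The function $\Lambda(z)=\mu\int_0^Tu(z,t)\,dt$ is therefore holomorphic off $[z_*,\infty)$, real on $(-\infty,z_*)$ and zero at the origin. By (B.1), its imaginary part is nonnegative and bounded in the upper half-plane. The Nevanlinna representation [16] of such a function is

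$$\Lambda(z)=\int_{z_*}^\infty\Big(\frac1{x-z}-\frac1x\Big)\sigma(x)\,dx=\int_0^{1/z_*}\frac{z}{1-qz}\,\sigma(1/q)\,dq,\tag{B.2}$$

where $\sigma(x)=\pi^{-1}\operatorname{Im}\Lambda(x+\mathrm i0)$ is nonnegative and bounded. Boundedness of the imaginary part excludes a linear term and a singular measure.

Choose $\tilde\alpha$ so that $1-e^{-\tilde\alpha T}=1/z_*$. Put $q(t)=1-e^{-\tilde\alpha t}$ and $\tilde\mu(T-t)=\tilde\alpha\,\sigma(1/q(t))$. Since $dq=\tilde\alpha(1-q)\,dt$, equations (3) and (B.2) give

$$\Lambda(z)=\int_0^T\tilde\mu(T-t)\,\tilde u(z,t)\,dt.$$

By (2), both models have $K(z)=\Lambda(z)-\Lambda(1)$. ∎

## C Proof of Theorem 3

**Communities.** Let $B_{ab}(z)=1-\mathbb E_{\theta_{ab}}z^{N_T}$. These functions are analytic near $[0,1]$, and by Theorem 1 they differ whenever their parameters differ. So for all but finitely many $z\in(0,1)$, the matrix $[B,B^\top]$ has distinct rows. Condition on such a $z$ and on the labels. With probability tending to one, all blocks have size of order $n$.

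The clustering argument is now standard [17]. Let $W=[A,A^\top]$, and let $\bar W$ be obtained by replacing each $A_{ij}$ with $B_{c_ic_j}$. An $n\times n$ matrix with independent, centered, uniformly bounded entries has operator norm $O_P(\sqrt n)$ [18]. Hence $\|W-\bar W\|=O_P(\sqrt n)$. Since $\bar W$ has rank at most $k$, the best rank-$k$ approximation $\hat W$ of $W$ satisfies

$$\|\hat W-\bar W\|_F^2\le8k\|W-\bar W\|^2=O_P(n).$$

Let $W^\sharp$ be the matrix of assigned $k$-means centers. Because $\bar W$ is feasible for the $k$-means problem, $\|W^\sharp-\bar W\|_F^2=O_P(n)$ as well.

Distinct rows of $\bar W$ are at distance at least $\delta\sqrt n$ for some $\delta>0$. All but $O_P(1)$ rows of $W^\sharp$ are within $\delta\sqrt n/3$ of the corresponding rows of $\bar W$. With probability tending to one, every block contains such a row. The $k$ centers then correspond bijectively to the blocks, and all such rows are correctly clustered. Thus $r=O_P(1/n)$.

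**Baselines and kernels.** Each estimated block pair differs from the true one in $O_P(n)$ node pairs, out of order $n^2$. Together with the Dvoretzky–Kiefer–Wolfowitz inequality for the true block pair, this gives

$$\sup_j|\hat P_{ab}(j)-P_{\theta_{ab}}(j)|=O_P(1/n).$$

Choose $l$ with $\theta_{ab}\in\Theta_l$. With probability tending to one, $\theta_{ab}$ passes the test in Step 4. In that case $\hat\theta_{ab}\in\Theta_l$ and $\sup_j|P_{\hat\theta_{ab}}(j)-P_{\theta_{ab}}(j)|\le2n^{-1/2}$.

By Montel's theorem, $\Theta_l$ is compact in the uniform norm. Each $P_\theta(j)$ is an integral of the Hawkes likelihood over a bounded simplex, so it is continuous in $\theta$. By Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous in total variation. It is injective on $\Theta_l$ by Theorem 1, so its inverse on the image is continuous. This proves consistency. ∎

## D Proof of Theorem 4

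Constants in this section depend only on $\mathcal B$. Write $d=1-m$ and $\eta=(\mu,m)$. The count is compound Poisson:

$$K(z)=\sum_{j\ge1}\nu_j(z^j-1),\qquad\nu_j=\mu\int_0^TP(Z(t)=j)\,dt.$$

Its cumulants are $\chi_l=\sum_jj^l\nu_j$. Each is $O(T)$, because the total size $Z(\infty)$ of a subcritical cluster has moments of all orders. Let $\chi=(\chi_1,\chi_2,\chi_3)$.

### D.1 Expansion of the Cumulants

For fixed $m$, changing $\beta$ only rescales time in $Z$. When $\beta=1$, the differential equation in Section B shows that the first three cumulants of $Z(t)$ satisfy

$$\kappa_1'=1-d\kappa_1,\qquad\kappa_2'=-d\kappa_2+m\kappa_1^2,\qquad\kappa_3'=-d\kappa_3+m(3\kappa_1\kappa_2+\kappa_1^3),$$

with initial values $(1,0,0)$. In particular, $\kappa_1=(1-me^{-dt})/d$. The solutions and their derivatives in $m$ converge exponentially fast. Since $\chi_l=\mu\int_0^T\mathbb EZ(t)^l\,dt$, we obtain

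$$\chi=\mu T\,\mathbf a(m)-\frac\mu\beta\,\mathbf b(m)+O(e^{-cT}),\tag{D.1}$$

and the same error bound holds for first derivatives in the parameters. Here

$$\mathbf a=\Big(\frac1d,\frac1{d^3},\frac{1+2m}{d^5}\Big),\qquad\mathbf b=\Big(\frac m{d^2},\frac{m(6-m)}{2d^4},\frac{m(42+30m-7m^2+m^3)}{6d^6}\Big).$$

To compute $\mathbf b$, write $\langle h\rangle=\int_0^\infty(h(\infty)-h(t))\,dt$, so that $b_1=\langle\kappa_1\rangle$. Integrating the differential equations gives

$$b_2=\langle\kappa_2\rangle+\langle\kappa_1^2\rangle=\frac{\kappa_2(\infty)+\langle\kappa_1^2\rangle}{d},\qquad b_3=\frac{\kappa_3(\infty)+3\langle\kappa_1\kappa_2\rangle+\langle\kappa_1^3\rangle}{d},$$

$$2d\langle\kappa_1\kappa_2\rangle=\kappa_1(\infty)\kappa_2(\infty)+\langle\kappa_2\rangle+m\langle\kappa_1^3\rangle.$$

The resulting vectors satisfy

$$\det[\mathbf a,\mathbf a',\mathbf b]=-\frac{m^2(9-2m-m^2)}{3d^{11}}\ne0\qquad\text{for }0<m<1.\tag{D.2}$$

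### D.2 Upper Bound

We claim that, for large $T$, any two points of $\mathcal B$ satisfy

$$|\Delta\beta|\le C|\Delta\chi|.\tag{D.3}$$

This is immediate if $|\Delta\chi|\ge1$, so assume otherwise. The map $\eta\mapsto(\mu/d,\mu/d^3)$ is bi-Lipschitz on the box, so (D.1) gives $|\Delta\eta|\le C/T$. Taylor expansion then yields

$$\Delta\chi=\mathbf a\,T\Delta\mu+\mu\mathbf a'\,T\Delta m-\mu\mathbf b\,\Delta(1/\beta)+O(T^{-1})\big(T|\Delta\eta|+|\Delta\beta|\big).$$

By (D.2), this proves (D.3) for large $T$.

Let $\hat\chi$ consist of the sample mean and the second and third sample central moments of the counts. The variable $(N_T-\chi_1)/\sqrt T$ has moments of every order bounded uniformly in $T\ge1$. Hence $\mathbb E|\hat\chi-\chi|^2\le CT^3/n_{ab}$.

Choose a point of $\mathcal B$ whose cumulant vector is closest to $\hat\chi$. By (D.3), its decay rate satisfies $|\hat\beta-\beta|\le2C|\hat\chi-\chi|$. Since $\mathcal B$ is bounded, the upper bound follows.

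### D.3 Lower Bound

We vary $\beta$ while holding the mean and variance fixed, and we show that the Fisher information along this path is $O(T^{-3})$.

By (D.1), the Jacobian of $(\chi_1,\chi_2)$ in $\eta$ has inverse $O(1/T)$, and $\partial_\beta\chi=O(1)$. For large $T$ there is therefore a path $\beta\mapsto(\eta(\beta),\beta)$ in $\mathcal B$ through its center, over an interval of fixed length, on which $\chi_1$ and $\chi_2$ are constant and $|\dot\eta|\le C/T$. A dot denotes differentiation along this path.

**Bounds on the weights.** At $z=e^{m-1}/m$, the Picard iterates for (1) stay below $1/m$. Hence $1/z_*\le me^{1-m}\le q_0<1$ on $\mathcal B$. By (B.2), $\nu_j=\int_0^{1/z_*}q^{j-1}\sigma(1/q)\,dq$, so

$$\nu_{j+1}\le q_0\nu_j.\tag{D.4}$$

Also $\nu_1\ge\mu T/e$.

A cluster with $j$ events at times $t_1,\dots,t_j\le t$ and a specified genealogy has density

$$(m\beta)^{j-1}\exp\Big\{-\beta D-m\sum_{i=1}^j(1-e^{-\beta(t-t_i)})\Big\},$$

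where $D$ is the sum of the parent–child delays. Differentiating shows that $|\partial_\eta\nu_j|\le Cj\nu_j$ and $\beta\,\partial_\beta\nu_j\le j\nu_j$. Time rescaling gives

$$\beta\,\partial_\beta\nu_j=\mu\int_0^T\{P(Z(T)=j)-P(Z(t)=j)\}\,dt\ge-\nu_j.$$

Consequently $|\dot\nu_j|\le Cj\nu_j$. The same identity gives

$$\sum_jj^3|\partial_\beta\nu_j|\le\frac{2\mu}{\beta}\int_0^\infty\mathbb E\big[Z(\infty)^3\,1\{Z(t)\ne Z(\infty)\}\big]\,dt\le C,$$

by the Cauchy–Schwarz inequality and $P(Z(t)\ne Z(\infty))\le(m/d)e^{-d\beta t}$. Using $|\dot\eta|\le C/T$ and $\chi_4=O(T)$, we conclude that

$$\sum_jj^3|\dot\nu_j|\le C,\qquad\sum_j\frac{\dot\nu_j^2}{\nu_j}\le C.\tag{D.5}$$

**Fisher information.** Since $\chi_1$ and $\chi_2$ are constant, $\dot K$ vanishes to third order at $z=1$. Thus

$$\dot K(z)=(z-1)^3\sum_{j\ge0}r_jz^j,\qquad r_j=\sum_{l\ge3}\binom{l-1}{2}\dot\nu_{j+l}.$$

By (D.5), $\sum_j|r_j|\le C$. For $j\ge1$, (D.4) gives

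$$\frac{|r_j|}{\sqrt{\nu_j}}\le\sum_{l\ge3}l^2q_0^{l/2}\frac{|\dot\nu_{j+l}|}{\sqrt{\nu_{j+l}}}.$$

Young's convolution inequality and (D.5) now show that $\sum_{j\ge1}r_j^2/\nu_j\le C$.

Write $N_T=X+\sum_{j\ge1}jY_j$ with independent Poisson variables. Here $X$ has mean $\lambda=\nu_1/2$, and $Y_j$ has mean $\nu_j'$, where $\nu_1'=\nu_1/2$ and $\nu_j'=\nu_j$ for $j\ge2$. Let $p_\lambda$ be the Poisson mass function, and let $\mathcal C=(\partial_\lambda^3p_\lambda)/p_\lambda$ be the third Charlier polynomial. It satisfies

$$\mathbb E[\mathcal C(X)z^X]=(z-1)^3\,\mathbb Ez^X,\qquad\mathbb E\,\mathcal C(X)^2=6/\lambda^3.$$

Define

$$\Xi=\mathcal C(X)\Big(r_0+\sum_{j\ge1}r_jY_j/\nu_j'\Big).$$

Then $\mathbb E[\Xi z^{N_T}]=\dot K(z)e^{K(z)}$, which is the derivative of the generating function along the path. The score of $N_T$ is therefore $\mathbb E[\Xi\mid N_T]$. Its Fisher information is at most

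$$\mathbb E\,\Xi^2=\frac6{\lambda^3}\Big\{\Big(\sum_{j\ge0}r_j\Big)^2+\sum_{j\ge1}\frac{r_j^2}{\nu_j'}\Big\}\le\frac C{T^3}.$$

**Two-point bound.** Two points on the path whose decay rates differ by $\delta$ give count laws with squared Hellinger distance at most $C\delta^2/T^3$. Take $\delta^2=c\min\{1,T^3/n_{ab}\}$ with $c$ small, and keep the other block pairs unchanged. The two laws of $N$ are then within total variation distance $1/2$. By Le Cam's two-point argument, every estimator has mean squared error at least a constant times $\delta^2$ at one of the two points. ∎
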